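# Optimal Rates for Averages of Polynomial Histograms

Claude

*Autonomous unpublished manuscript*

## Abstract

The extent to which averaging can improve the $k$-th order polynomial histogram is determined. We consider convex combinations of $M$ polynomial histograms on the circle, with arbitrary bins and weights chosen independently of the data. For fixed $k$, their minimax IMSE over a Hölder class is found up to constant factors, for every $n$ and $M$. The answer depends on the parity of $k$. For even $k$, equally shifted copies of one mesh are rate optimal, and they divide the leading bias by $M$. For odd $k$ they divide it by $M^2$, which is the limit for equal-width meshes at a given order of variance. Adding finer meshes with alternating bin widths raises this factor to $M^{(4k+4)/(2k+1)}$, and a lower bound shows that this exponent cannot be improved.

KEY WORDS: Polynomial histogram, local moment method, averaged shifted histogram, location of bin points, IMSE, minimax lower bound, purely random forest.

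## 1 Introduction

The polynomial histogram of Sagae and Scott (1997) fits a polynomial of degree $k$ in each bin by matching the local sample moments. Its integrated mean squared error (IMSE) has order $n^{-(2k+2)/(2k+3)}$, however smooth the density may be. The leading bias is a Legendre polynomial repeated in every bin, so it depends on where the bin points fall. For the ordinary histogram, Scott (1985) removed this dependence by averaging over shifted meshes, and improved the rate from $n^{-2/3}$ to $n^{-4/5}$.

Here we ask for the best possible average of $M$ polynomial histograms on the circle. The meshes may have any number of bins of any lengths, and the weights may be any nonnegative numbers with sum one, provided that neither depends on the data. We find the optimal rate jointly in $n$ and $M$. For odd $k$, shifting is not optimal. The linear histogram with $M\le n^{3/41}$ and four bounded derivatives is an example. There the best average of equal-width meshes has IMSE of order $n^{-4/5}M^{-4/5}$, whereas the best of all averages has IMSE of order $n^{-4/5}M^{-16/15}$.

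Later work on the polynomial histogram includes smooth versions (Papkov and Scott, 2010; Saito and Sagae, 2022) and multivariate versions (Jing, Koch and Naito, 2012). That averaging can double the order of a projection is familiar in approximation theory; see Bramble and Schatz (1977) and the shift-averaged error formula of Blu and Unser (1999). We do not claim that idea.

The closest work on the number of meshes concerns purely random forests in regression. Arlot and Genuer (2014) show that, with independent partitions, the squared bias exceeds that of the infinite forest by a term proportional to $1/M$. From this they find the number of trees required in several models. Mourtada, Gaïffas and Scornet (2020) obtain minimax rates for Mondrian forests up to smoothness two, and Cattaneo, Klusowski and Underwood (2023) go beyond two by using signed weights. Our results differ from these in three ways: (i) the fit in each bin has arbitrary degree; (ii) the lower bounds cover all meshes and convex weights at once, rather than one random mechanism; (iii) the meshes may be designed jointly, which for odd $k$ leads to a new construction and a new exponent.

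Section 2 fixes the notation. Section 3 states and proves the results. Section 4 works out the low orders, and Section 5 discusses the source of the exponent and the limits of the results.

## 2 Notation and Definitions

Let $X_1,\dots,X_n$ be independent with density $f$ on the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$, which we use to avoid boundary effects. The norm of $L^2(\mathbb T)$ is $\|\cdot\|$. Fix an integer $k\ge0$, a real number $s>k+1$, and $C_0>0$. The class $\mathcal F_s$ consists of the densities for which $f-1/(2\pi)$ has derivatives of all orders $0\le j<s$ bounded by $C_0$, the last of them being Hölder continuous with exponent $s-j$ and constant $C_0$.

The letters $c,C$ denote positive constants that depend only on $k,s,C_0$, and $\asymp$ means equality up to such constants. Put

$$t=\min(s,2k+2),\qquad q=\begin{cases}k+1,&k\text{ even},\\ k+2,&k\text{ odd},\end{cases}\qquad \gamma=\frac{4k+4}{2k+1}=2+\frac{2}{2k+1}.$$

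A *mesh* is a partition of $\mathbb T$ into finitely many half-open arcs, called bins. It is *regular* if its bins have equal length. A bin $I$ has length $h_I$, and $\Pi_I$ is the orthogonal projection onto the functions that are polynomials of degree at most $k$ on $I$ and vanish elsewhere. The polynomial histogram is obtained by applying the kernel of $\sum_I\Pi_I$ to the empirical measure (Sagae and Scott, 1997, Lemma 1).

An *$M$-average* consists of at most $M$ meshes with nonnegative weights of sum one. Bins from different meshes are counted separately, and each bin carries the weight $w_I$ of its mesh. Thus $\sum_Iw_I1_I=1$. Let $A=\sum_Iw_I\Pi_I$ have kernel $K_A$, and define

$$\hat f_A(x)=\frac1n\sum_{l=1}^nK_A(x,X_l),\qquad V=\iint K_A^2,\qquad b=1/V.$$

Here $V$ is the squared Hilbert–Schmidt norm of $A$, and $V\ge1$ because $A1=1$. One mesh with $m$ bins has $V=(k+1)m$, so $b$ serves as an effective bin width. The quantity of interest is

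$$\mathcal R(n,M)=\inf_A\sup_{f\in\mathcal F_s}\mathrm E\|\hat f_A-f\|^2 .$$

The infimum is over all $M$-averages, which may be random if they are independent of the data. We write $\mathcal R_{\rm reg}(n,M)$ when all the meshes are required to be regular.

Finally, let $L_j$ be the monic Legendre polynomials on $[-\frac12,\frac12]$, and let $K(u,v)$ be the kernel of the projection onto degree $k$ on that interval. For $j\ge1$ put

$$Q_j(u)=-\int K(u,v)(v-u)^j\,dv .$$

If $x\in I$ and $u=(x-\text{center of }I)/h_I$, Taylor's theorem gives, uniformly over $\mathcal F_s$,

$$f(x)-\Pi_If(x)=\sum_{1\le j<t}\frac{f^{(j)}(x)}{j!}\,h_I^jQ_j(u)+O(h_I^t).\tag{1}$$

In the same way,

$$e^{-ix}\{e^{ix}-(\Pi_Ie^{i\cdot})(x)\}=\Phi(h_I,u),\qquad \Phi(h,u)=\sum_{j\ge1}\frac{(ih)^j}{j!}Q_j(u).\tag{2}$$

Let $E_I$ equal (2) on $I$ and zero elsewhere, and let $E=\sum_Iw_IE_I$. Then $\|E\|^2=\|\cos-A\cos\|^2+\|\sin-A\sin\|^2$.

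## 3 Theoretical Properties of Averaged Polynomial Histograms

**Theorem 1:** *For all $n,M\ge1$,*

$$\mathcal R(n,M)\asymp n^{-\frac{2t}{2t+1}}+(n^qM)^{-\frac2{2q+1}}+(n^{k+1}M^{\gamma})^{-\frac2{2k+3}}.\tag{3}$$

**Theorem 2:** *For all $n,M\ge1$, $\mathcal R_{\rm reg}(n,M)$ satisfies (3) with $\gamma$ replaced by $2$. This rate is attained by equally weighted, equally spaced shifts of one regular mesh.*

For even $k$ the third term in (3) is at most the second, so the two rates coincide. The next theorem shows that the limiting exponent in (3) is not caused by a few unfavorable densities.

**Theorem 3:** *Let $f$ be a nonconstant density on $\mathbb T$ with a continuous derivative of order $k+1$. There is $c(f)>0$ such that, for all $n$ and $M$, every $M$-average has IMSE at least $c(f)\,n^{-(4k+4)/(4k+5)}$. The meshes and weights may depend on $f$, though not on the data.*

The proofs rest on six lemmas. The first four give the lower bounds, and the last two give the constructions.

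**Lemma 1:** *For a bounded density $f$, the integrated variance of $\hat f_A$ satisfies*

$$\frac{V\inf f-\|f\|^2}{n}\le \mathrm{IV}\le\frac{V\sup f}{n}.$$

*Moreover, $W_z=\sum_{h_I<z}w_I1_I$ satisfies $\|W_z\|^2\le2zV$ for every $z>0$, and*

$$\sum_{h_I\ge b}w_Ih_I\ge2.\tag{4}$$

**Proof of Lemma 1:** We have $n\,\mathrm{IV}=\iint K_A(x,y)^2f(y)\,dx\,dy-\|Af\|^2$, and $A$ is a contraction. This gives the first assertion.

Let $A_z=\sum_{h_I<z}w_I\Pi_I$. Both $A_z$ and $A-A_z$ are positive semidefinite, so the trace of their product is nonnegative. Hence the squared Hilbert–Schmidt norm of $A_z$ is at most $V$. Now $W_z=A_z1$, and the kernel of $A_z$ vanishes for $|x-y|\ge z$. The Cauchy–Schwarz inequality therefore gives $\|W_z\|^2\le2zV$. With $z=b$ we get $\int W_b\le2\sqrt\pi<2\pi-2$, which is (4). ∎

**Lemma 2:** *(a) $Q_j$ has the parity of $j$. It vanishes for $j\le k$, and it has integral zero for $j\le2k+1$.*

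*(b) $Q_{k+1}=L_{k+1}$ and $Q_q(\frac12)\ne0$.*

*(c) $\int E_I$ is real and at least $ch_I^{2k+3}$ for every bin.*

**Proof of Lemma 2:** The parity follows from $K(-u,-v)=K(u,v)$, and the vanishing from the reproduction of polynomials. If $\alpha+\beta=j\le2k+1$, then one of $\alpha,\beta$ is at most $k$, so $\iint K(u,v)u^\alpha v^\beta\,du\,dv=\int u^j\,du$. Expanding $(v-u)^j$ now shows that $\int Q_j=0$.

The same expansion gives $Q_{k+1}=L_{k+1}$ and $Q_{k+2}(u)=L_{k+2}(u)-(k+2)uL_{k+1}(u)$. Since $L_j(\frac12)=\binom{2j}{j}^{-1}$ is positive and decreasing in $j$, we have $Q_{k+1}(\frac12)>0>Q_{k+2}(\frac12)$.

For (c), orthogonality gives

$$\int E_I=\int_I|e^{ix}-\Pi_Ie^{i\cdot}|^2=h_I\int|\Phi(h_I,u)|^2du .$$

The function $h^{-2k-2}\int|\Phi(h,u)|^2du$ is continuous and positive on $(0,2\pi]$. By (2) it has a positive limit at zero. ∎

The next lemma says that a function whose jumps all have one sign cannot be small, provided that its slope is controlled and it comes from few meshes.

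Given $b\le\frac12$, divide $\mathbb T$ into equal half-open *cells* $J$ of length $\ell\in[b,2b]$. Let $J^*$ be the union of $J$ and its two neighbors. Given also $h_0\in[b,\frac12]$, call a bin *long* if $b\le h_I\le h_0$.

**Lemma 3:** *Suppose that an $M$-average has $\sum_{\rm long}w_Ih_I\ge1$. Let $\mathcal I$ be a family of its bins, of length at most $h_0$, that contains every long bin. Let $a\ge1$ be fixed and let $g=\sum_{I\in\mathcal I}w_Ig_I$, where each $g_I$ vanishes off $I$ and is continuously differentiable on $I$. Assume that $|g_I'|\le Ch_I^{a-1}$ on $I$, and that the limits of $g_I$ from within $I$ are at most $0$ at the left end and at least $ch_I^a$ at the right end.*

*Put $\rho=\sum_{I\in\mathcal I}w_Ih_I^{a-1}1_I$. Then $\|\rho\|\ge cb^{a-1}$, and there are numbers $\tau_J\ge0$ such that*

$$\sum_J\ell\tau_J^2\ge c\Big(\frac{b\|\rho\|}{M}\Big)^2,\qquad \big|\{x\in J^*:|g(x)|\ge\tau_J\}\big|\ge c_1\ell\ \text{ for every }J.\tag{5}$$

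*In particular, $\|g\|\ge cb\|\rho\|/M\ge cb^a/M$. The constants, including $c_1>0$, do not depend on $\mathcal I$.*

**Proof of Lemma 3:** Let $\sigma$ be the part of $\rho$ that comes from long bins. Then $\int\sigma\ge b^{a-1}$ and $\sigma\le\rho\le\sigma+b^{a-1}$. Hence $\|\rho\|\asymp\|\sigma\|\ge cb^{a-1}$.

Define $m_J=\ell^{-1}\sum w_Ih_I^a$, where the sum is over the long bins whose right end lies in $J$. For such a bin, $I\cup J$ is an arc of length at most $3h_I$. The mean of $\sigma$ over $I$ is therefore at most $3\inf_J\sigma^*$, where $\sigma^*$ is the uncentered Hardy–Littlewood maximal function. The maximal inequality $\|\sigma^*\|\le C\|\sigma\|$ gives

$$\|\sigma\|^2=\sum_{\rm long}w_Ih_I^a\,\frac1{h_I}\int_I\sigma\le3\sum_J\ell m_J\inf_J\sigma^*\le C\Big(\sum_J\ell m_J^2\Big)^{1/2}\|\sigma\| .$$

Thus $\sum_J\ell m_J^2\ge c\|\rho\|^2$.

Call $J$ *good* if $\int_{J^*}\rho^2<\Lambda\ell m_J^2$. The other cells contribute at most $3\|\rho\|^2/\Lambda$ to the last sum. For a large constant $\Lambda$, the good cells therefore carry at least half of it. Set $\tau_J=\varepsilon\ell m_J/M$ on good cells and $\tau_J=0$ on the others, where $\varepsilon$ is a small constant. The first part of (5) follows.

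For the second part, let $J$ be good and write $\tau=\tau_J$. If $|g|\ge\tau$ almost everywhere on one neighbor of $J$, there is nothing to prove. Otherwise choose continuity points $x_1,x_2$ of $g$, one inside each neighbor, at which $|g|<\tau$. Put

$$\psi=\operatorname{sign}(g)\,(|g|-\tau)_+ ,$$

so that $\psi(x_1)=\psi(x_2)=0$.

Every jump of $g$, and hence of $\psi$, is downward. Each mesh has at most two long bins ending in $J$. At these at most $2M$ points, $g$ falls by a total of at least $c\ell m_J$. So $\psi$ falls by at least $c\ell m_J-4M\tau\ge c\ell m_J/2$, once $\varepsilon$ is small. Between jumps, $\psi'\le C\rho\,1_{\{|g|\ge\tau\}}$ almost everywhere. Since the total change of $\psi$ from $x_1$ to $x_2$ is zero,

$$c\ell m_J/2\le C\int_{J^*}\rho\,1_{\{|g|\ge\tau\}}\le C(\Lambda\ell)^{1/2}m_J\,\big|J^*\cap\{|g|\ge\tau\}\big|^{1/2}.$$

This proves (5). The bound on $\|g\|$ follows because each point lies in three of the sets $J^*$. ∎

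**Lemma 4:** *Every $M$-average satisfies*

$$\|E\|\ge c\Big(b^{2k+2}+\frac{b^q}{M}+\frac{b^{k+1}}{M^\gamma}\Big).\tag{6}$$

*If its meshes are regular, $\gamma$ may be replaced by $2$.*

**Proof of Lemma 4:** *Step 1: the first term, and removal of very wide bins.* Lemma 2(c) gives

$$\sum_Iw_Ih_I^{2k+3}\le C\|E\|.\tag{7}$$

Together with (4), this yields $\|E\|\ge cb^{2k+2}$.

By Lemma 2(a), $\operatorname{Im}\Phi$ is odd in $u$ and $\operatorname{Re}\Phi$ is even. Furthermore,

$$\operatorname{Im}\Phi=\pm\frac{h^q}{q!}Q_q(u)+O(h^{q+2}),\qquad 
\operatorname{Re}\Phi=\pm\frac{h^{k+1}}{(k+1)!}L_{k+1}(u)+O(h^{k+3}),\tag{8}$$

where the second formula is for odd $k$. Both may be differentiated twice in $u$. Recall that $Q_q(\frac12)\ne0$ and $L_{k+1}'(\frac12)>0$. Fix a constant $h_0\le\frac12$ so small that, for $h\le h_0$, the value of $\operatorname{Im}\Phi$ at $u=\frac12$ is within a factor of two of its leading term. For odd $k$, require the same of $\partial_u\operatorname{Re}\Phi$.

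By (7), $\sum_{h_I>h_0}w_I\le C\|E\|$. Since $\Phi$ is bounded, the function $E_0=\sum_{h_I\le h_0}w_IE_I$ satisfies $\|E_0\|\le C\|E\|$. We may assume that $\|E\|$ is below a small constant, since otherwise (6) is trivial. Then (4) gives $\sum_{\rm long}w_Ih_I\ge1$. In particular $b\le h_0$, and Lemma 3 is available.

*Step 2: the second term.* With the appropriate sign, $g=\pm\operatorname{Im}E_0$ satisfies the conditions of Lemma 3 with $a=q$. Hence $\|E\|\ge cb^q/M$. This completes the proof for even $k$.

From now on $k$ is odd. Let $R=\pm\operatorname{Re}E_0$, with the sign that makes the leading coefficient in (8) positive. The derivative of the contribution of one bin, taken inside that bin, satisfies the conditions on $g_I$ in Lemma 3 with $a=k$.

*Step 3: regular meshes.* Here $R$ is continuous, because $\operatorname{Re}\Phi$ is even in $u$. Apply Lemma 3 to $g=R'$. It gives $\|g\|\ge cb\|\rho\|/M$, and $\rho$ is a constant function. As $g$ jumps only downward and has slope at most $C\rho$, for every $z>0$ and almost every $x$,

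$$\frac{R(x+z)-R(x)}z-C\rho z\le g(x)\le\frac{R(x)-R(x-z)}z+C\rho z .$$

We obtain the Landau-type inequality $\|g\|\le4\|R\|/z+C\|\rho\|z$. Taking $z$ to be a small multiple of $b/M$ gives $\|R\|\ge c\|\rho\|b^2/M^2\ge cb^{k+1}/M^2$.

*Step 4: arbitrary meshes.* Let

$$\delta=\eta\,bM^{-2/(2k+1)},$$

where $\eta\in(0,1]$ will be chosen last. Until then the constants do not depend on $\eta$. Write $R=R_1+R_2$, where $R_2$ collects the bins shorter than $\delta$. Apply Lemma 3 to the piecewise derivative $g$ of $R_1$. This gives numbers $\tau_J$ satisfying (5), with $\sum_J\ell\tau_J^2\ge cb^{2k}/M^2$.

We first bound the total variation $T_J$ of $R_2$ on $J^*$, jumps included. A bin shorter than $\delta$ contributes at most $Cw_Ih_I^{k+1}\le C\delta^kw_Ih_I$. If it meets $J^*$, it lies within the five cells centered at $J$. The Cauchy–Schwarz inequality and Lemma 1 give

$$\sum_JT_J^2/\ell\le C\delta^{2k}\|W_\delta\|^2\le C\delta^{2k+1}/b=C\eta^{2k+1}b^{2k}/M^2 .\tag{9}$$

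The ends of the bins in $R_1$ cut $J^*$ into at most $CMb/\delta$ open pieces. For a small constant $c_2$, the pieces shorter than $c_2\delta/M$ have total length at most $c_1\ell/2$. By (5), the integral of $|g|$ over the remaining pieces is at least $c_1\ell\tau_J/2$.

On any piece $D$, the function $R_1$ is a constant plus $p_1(x)\cos x+p_2(x)\sin x$, with polynomials $p_1,p_2$ of degree at most $k$. Every function $y$ of this form satisfies

$$\int_D|y'|\le C|D|^{-1}\int_D|y| .\tag{10}$$

To see this, rescale $D$ to $[0,1]$. Then $y$ solves $\partial(\partial^2+\lambda^2)^{k+1}y=0$ with $\lambda=|D|\in[0,3]$. Both integrals are continuous in $\lambda$ and the initial values, and the right-hand one is positive for nonzero initial values. So (10) follows by homogeneity and compactness.

Apply (10) to $y=R_1+R_2(x_D)$, for some point $x_D\in D$. On $D$, $|y|$ is at most $|R|$ plus the variation of $R_2$ on $D$. Summing over the remaining pieces gives

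$$c\ell\tau_J\le C\frac M\delta\int_{J^*}|R|+CT_J .$$

Square this, divide by $\ell$, and sum over $J$. By (9),

$$c\,\frac{b^{2k}}{M^2}\le C\frac{M^2}{\delta^2}\|R\|^2+C\eta^{2k+1}\frac{b^{2k}}{M^2}.$$

Now fix $\eta$ so small that the last term is at most half of the left side. Then $\|R\|\ge c\delta b^k/M^2\ge cb^{k+1}/M^\gamma$. ∎

The constructions use an elementary bound on Riemann sums. If $H$ has period $d$, mean zero, and total variation $v$ over a period, then

$$\Big|\frac1N\sum_{l=0}^{N-1}H(x-ld/N)\Big|\le\frac vN .\tag{11}$$

Define the *profile* of a weighted family of meshes to be $\sum_Iw_Ih_I^{k+1}L_{k+1}(u)1_I$, with $u$ as in (1). The leading term of $f-Af$ is the profile of the average times $f^{(k+1)}/(k+1)!$.

**Lemma 5:** *Let $h=2\pi/m$ for an integer $m\ge1$, and let $p=h/M$. Let $A_0$ be the equally weighted average of the regular meshes of width $h$ with origins $0,p,\dots,(M-1)p$. Then $V\le C/h$ and, for $f\in\mathcal F_s$,*

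$$\|f-A_0f\|\le C\big(h^t+h^q/M+h^{k+1}/M^2\big).$$

*For odd $k$, the profile $r$ of $A_0$ is even, has period $p$ and mean zero, and is Lipschitz with constant at most $Ch^k/M$.*

**Proof of Lemma 5:** The bound on $V$ is the triangle inequality for the Hilbert–Schmidt norm. Average (1) over the meshes. By Lemma 2(a) and (11), the term of order $j$ is $O(h^j/M)$. This deals with all $j\ge q$.

For odd $k$ the term $j=k+1$ remains. The profile of one regular mesh is then continuous and has mean zero. Its derivative has mean zero and variation $O(h^k)$ over a period. So (11) gives $|r'|\le Ch^k/M$. The symmetry and periodicity of $r$ are clear, and they combine with its zero mean to give $|r|\le Ch^kp/M=Ch^{k+1}/M^2$. ∎

**Lemma 6:** *Let $k$ be odd and $h=2\pi/m$. For every $M$ there is an $M$-average with $V\le C/h$ such that, for $f\in\mathcal F_s$,*

$$\|f-Af\|\le C\big(h^t+h^{k+2}/M+h^{k+1}/M^\gamma\big).$$

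**Proof of Lemma 6:** A single mesh suffices for bounded $M$. It is therefore enough to construct a $3M$-average when $M$ is a large power of two. We add $2M$ finer meshes to $A_0$ so as to cancel most of $r$.

Choose a power of two $\nu\asymp M^{2/(2k+1)}$, and put

$$N=M/\nu,\qquad d=Np=h/\nu,\qquad \theta_l=\frac{lp}{2\nu}\quad(0\le l<\nu).$$

Since $k\ge1$, $N$ is a large power of two. Also, $2\pi$ is a multiple of $d$.

*Step 1: the fine meshes.* Take $\theta=\theta_l$ with $l\ge1$, and $j\in\{N/4,\,3N/4\}$. Consider the mesh with bin points

$$(-\theta+d\mathbb Z)\ \cup\ (\theta+jp+d\mathbb Z).$$

Its bin widths alternate between $h_1=jp+2\theta$ and $h_2=d-h_1$. Both lie in $[d/8,7d/8]$. Its profile $H$ has mean zero. The profile jumps by

$$\Delta=L_{k+1}(\tfrac12)\,(h_1^{k+1}-h_2^{k+1})$$

at $-\theta$, and by $-\Delta$ at $\theta+jp$. Here $|\Delta|\asymp d^{k+1}$, and the two choices of $j$ give opposite signs of $\Delta$.

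Average the $N$ translates of this mesh by $0,p,\dots,(N-1)p$, and call the resulting profile $F_{l,j}$. It has period $p$ and mean zero. It is even almost everywhere, because $H(jp-x)=H(x)$ away from the bin points. Modulo $p$, its only jumps are $\Delta/N$ at $-\theta$ and $-\Delta/N$ at $\theta$.

The piecewise derivative $H'$ has integral zero over each bin and variation $O(d^k)$ over a period. So (11) gives $|F_{l,j}'|\le Cd^k/N$ between jumps.

Let $\chi_l$ be the $p$-periodic extension of $1_{[-\theta_l,\theta_l)}-2\theta_l/p$ from $[-p/2,p/2)$. Let $\mathcal L$ be the space of even Lipschitz functions with period $p$ and mean zero. We have shown that

$$F_{l,j}=\frac\Delta N\,(\chi_l+\zeta_{l,j}),\qquad \zeta_{l,j}\in\mathcal L,\qquad \operatorname{Lip}\zeta_{l,j}\le C/d .\tag{12}$$

Altogether at most $2\nu N=2M$ fine meshes are used.

*Step 2: the weights.* Let $\varphi\in\mathcal L$ have Lipschitz constant $\lambda$, and put $a_l=\varphi(\theta_{l-1})-\varphi(\theta_l)$ for $1\le l<\nu$. Then $\sum|a_l|\le\lambda p/2$. The step function $\sum a_l\chi_l$ differs from $\varphi$ by a constant and an error of at most $\lambda p/(2\nu)$. Both functions have mean zero, so

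$$\Big\|\varphi-\sum_la_l\chi_l\Big\|_\infty\le\lambda p/\nu .$$

For each $l$, choose $j=j(l)$ so that $a_l\Delta\ge0$, and give $F_{l,j}$ the weight $Na_l/\Delta\ge0$. These weights sum to at most $C\lambda/d^k$. By (12), the weighted sum of profiles equals $\varphi-\varphi_1$ up to an error of at most $\lambda p/\nu$, where

$$\varphi_1=-\sum_la_l\zeta_{l,j(l)}\in\mathcal L,\qquad \operatorname{Lip}\varphi_1\le C\lambda p/d=C\lambda/N\le\lambda/2 .$$

Repeat the procedure with $\varphi_1$, and so on, always using the same meshes. The remainders tend uniformly to zero, and the weights and errors form geometric series. We obtain weights $v_{l,j}\ge0$ with

$$\Big\|\varphi-\sum v_{l,j}F_{l,j}\Big\|_\infty\le2\lambda p/\nu,\qquad w:=\sum v_{l,j}\le C\lambda/d^k .$$

*Step 3: the average.* Take $\varphi=-r$, so that $\lambda\le Ch^k/M$. Let $A$ be the sum of $A_0$ and the fine averages with weights $v_{l,j}$, divided by $1+w$. Its profile is bounded by $Ch^{k+1}/(M^2\nu)\le Ch^{k+1}/M^\gamma$.

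The choice of $\nu$ gives $w\le C\nu^k/M\le C\nu^{-1/2}$. Therefore

$$V^{1/2}\le Ch^{-1/2}+Cw\,d^{-1/2}\le Ch^{-1/2}.$$

It remains to bound the other terms of (1). For $A_0$ they are $O(h^t+h^{k+2}/M)$, as in Lemma 5. For the fine meshes they are $O(wd^t+wd^{k+2})$. Here $wd^t\le Ch^t$ and $wd^{k+2}\le Ch^kd^2/M\le Ch^{k+2}/M$. ∎

We can now prove the theorems. For $a>0$ and $\Lambda\ge1$, the terms $1/(nh)$ and $h^{2a}/\Lambda^2$ are equal at $h=(\Lambda^2/n)^{1/(2a+1)}$. Their common value there is

$$(n^a\Lambda)^{-2/(2a+1)},\tag{13}$$

and their sum is at least (13) for every $h>0$.

**Proof of Theorems 1 and 2:** For the lower bounds, consider the two densities

$$f_1=\frac1{2\pi}+\alpha\cos x,\qquad f_2=\frac1{2\pi}+\alpha\sin x .$$

The constant $\alpha>0$ is chosen so small that both lie in $\mathcal F_s$ and exceed $1/(4\pi)$. Their integrated squared biases sum to $\alpha^2\|E\|^2$.

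If $V$ exceeds a large constant, Lemma 1 shows that each integrated variance is at least $c/(nb)$. If not, Lemma 4 gives $\|E\|^2\ge c\ge c'/(nb)$. In either case the two IMSEs sum to at least

$$c\Big(\frac1{nb}+b^{4k+4}+\frac{b^{2q}}{M^2}+\frac{b^{2k+2}}{M^{2\gamma}}\Big),$$

with $2$ in place of $\gamma$ for regular meshes. By (13), this is at least a constant times the right side of (3) with $t=2k+2$. The bound does not involve the particular average, so it extends to random averages by conditioning.

If $s<2k+2$, the first term in (3) comes from the classical theorem that every estimator has maximal IMSE at least $cn^{-2s/(2s+1)}$ over a Hölder ball (Bretagnolle and Huber, 1979; see Tsybakov, 2009, Chapter 2, for the method). Its proof perturbs the uniform density inside an interval, and so applies on $\mathbb T$.

For the upper bounds, use Lemma 5 for Theorem 2 and for even $k$, and use Lemma 6 otherwise. By Lemma 1, the integrated variance is at most $C/(nh)$. Each of the three bias terms has a balancing width as in (13), and the smallest of these widths is at most one. Take $h=2\pi/m$ comparable to that smallest width. The IMSE is then $O(1/(nh))$, which has the order of the largest of the three terms in the stated rate. ∎

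**Proof of Theorem 3:** In this proof constants may depend on $f$. Since $f$ is periodic and nonconstant, there is an arc $D$ on which both $f$ and $|f^{(k+1)}|$ are bounded away from zero. Let $D'$ be its middle third, and put

$$V_D=\iint_{D\times D}K_A^2,\qquad z=\frac{|D'|}{8(1+V_D)} .$$

The proof of Lemma 1, applied to the compressions of $A_z$ and $A-A_z$ to $L^2(D)$, gives $\int_{D'}W_z^2\le2zV_D$. Hence $\int_{D'}W_z\le|D'|/2$. The variance formula in that proof also gives $\mathrm{IV}\ge(cV_D-C)/n$.

On a subarc of $D$ of length $\lambda$, the squared distance from $f$ to the polynomials of degree $k$ is at least $c\lambda^{2k+3}$. This follows by integrating $f$ against the rescaled $L_{k+1}$ and using Rodrigues' formula. If $h_I\ge z$, every component of $I\cap D$ that meets $D'$ has length at least $z$. Therefore

$$\|f\|\,\|f-Af\|\ge\int f(f-Af)=\sum_Iw_I\int_I(f-\Pi_If)^2\ge cz^{2k+2}\int_{D'}(1-W_z)\ge cz^{2k+2}.$$

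Treating bounded $V_D$ separately as before, the IMSE is at least $c\{1/(nz)+z^{4k+4}\}$. Now apply (13), conditionally on the average if it is random. ∎

Comparing the terms in (3) gives two corollaries, in which $M$ may depend on $n$.

**Corollary 1:** *We have $\mathcal R(n,M)=O(n^{-2t/(2t+1)})$ if and only if $M/n^\mu$ is bounded away from zero, where*

$$\mu=\frac{\max\{t-q,\ (t-k-1)/\gamma\}}{2t+1}.$$

*The same holds for $\mathcal R_{\rm reg}$ with $\gamma$ replaced by $2$.*

**Corollary 2:** *For odd $k$, the ratio $\mathcal R(n,M)/\mathcal R_{\rm reg}(n,M)$ tends to zero if and only if $M\to\infty$ and $M=o(n^{\mu'})$, where*

$$\mu'=\min\Big\{\frac{t-k-1}{4t+2},\ \frac1{2k+7}\Big\}.$$

## 4 Examples

Table 1 lists the first four orders.

**Table 1.** Orders of magnitude for $s\ge2k+2$. The gain is the factor by which the bias term of order $h^{k+1}$ can be divided while the variance remains of order $1/(nh)$.

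| $k$ | IMSE, one mesh | Gain, regular meshes | Gain, all meshes | Limiting IMSE | Meshes needed for the limit |
|---|---|---|---|---|---|
| 0 | $n^{-2/3}$ | $M$ | $M$ | $n^{-4/5}$ | $n^{1/5}$ |
| 1 | $n^{-4/5}$ | $M^2$ | $M^{8/3}$ | $n^{-8/9}$ | $n^{1/9}$ |
| 2 | $n^{-6/7}$ | $M$ | $M$ | $n^{-12/13}$ | $n^{3/13}$ |
| 3 | $n^{-8/9}$ | $M^2$ | $M^{16/7}$ | $n^{-16/17}$ | $n^{3/17}$ |

For the linear histogram with $s\ge4$, Theorem 1 has three regimes:

$$\mathcal R(n,M)\asymp\begin{cases}n^{-4/5}M^{-16/15},&M\le n^{3/41},\\ n^{-6/7}M^{-2/7},&n^{3/41}\le M\le n^{1/9},\\ n^{-8/9},&M\ge n^{1/9}.\end{cases}$$

Regular meshes give only $(nM)^{-4/5}$ throughout the first two regimes. In the second regime, the best average of linear histograms has the same rate as the best average of $M$ quadratic histograms. It achieves this from counts and bin means alone.

For $s=3$, averages of linear histograms can reach the unrestricted minimax rate $n^{-6/7}$. By Corollary 1, the number of meshes needed has order $n^{1/14}$ if they are regular, and order $n^{3/56}$ in general.

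## 5 Discussion and Concluding Remarks

### 5.1 Discussion

#### 5.1.1 The role of parity

For even $k$, the profile jumps downward at every bin point, whatever the adjacent widths are. Nonnegative weights can spread these jumps out but cannot cancel them.

For odd $k$, it is the jumps in the slope of the profile that have a fixed sign. The profile itself is continuous on a regular mesh. It jumps in either direction where two unequal bins meet, and Lemma 6 assembles such jumps into a staircase that follows $-r$. The next term of the bias again has jumps of one sign, which produces the middle term of (3).

#### 5.1.2 The two bin widths

The value of $\gamma$ comes from two competing requirements on the fine meshes. Suppose that they have width $d$ and total weight $w$. Following a profile of slope $h^k/M$ requires $wd^k\gtrsim h^k/M$. Keeping the order of the variance requires $w^2/d\lesssim1/h$. The smallest width that meets both requirements is of order $hM^{-2/(2k+1)}$.

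The staircase then has steps of length about $d/M$, and it leaves an error of order $h^kd/M^2=h^{k+1}/M^\gamma$. Step 4 of Lemma 4 shows that further scales, unequal weights and irregular bin points cannot improve this order.

### 5.2 Concluding Remarks

Averaging over bin locations can double the order of a polynomial histogram and can do no more. Theorem 1 gives the order of the risk at every intermediate number of meshes.

The results concern rates for fixed $k$. We have not optimized the constants, and we make no claim that the two-scale average is preferable at moderate sample sizes. The lower bounds use three features of the setting: one dimension, nonnegative weights, and meshes and weights that are independent of the data. Signed weights permit extrapolation to higher orders, as in Cattaneo, Klusowski and Underwood (2023). The optimal dependence on $M$ in that case is not settled here.
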